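\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}

\title{The Resolvent Complexity of Pseudomonotone Equilibrium Problems in Hyperbolic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine, up to a logarithmic factor, how many resolvent evaluations are needed to find an $\varepsilon$-approximate equilibrium of a pseudomonotone, $\theta$-undermonotone bifunction on the $n$-dimensional space of constant curvature $-\kappa^2\le0$, $n\ge2$, when a solution lies within distance $D$ of the initial point. Suppose that $K=\theta\min\{D,1/\kappa\}/\varepsilon$ exceeds an absolute constant. Then the answer is $(1+\kappa D)\min\{n,K^2\}$, within a factor $O(\log^2K)$, both for deterministic and for randomized methods. For $n\ge K^2$ the proximal point algorithm is optimal within this factor. For $n\le K$ the exact order is $n(\kappa D+\log K)$. In particular, in this range of accuracies, negative curvature makes the problem harder in low dimension and easier in high dimension.
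\end{abstract}

\section{Introduction}

The equilibrium problem EP, in the form given by Blum and Oettli~\cite{BO}, is a common model for optimization, variational inequalities and noncooperative games. In the linear setting, Iusem and Sosa~\cite{IS} proved that the proximal point algorithm solves it when the bifunction is pseudomonotone and $\theta$-undermonotone. Colao et al.~\cite{CLMM} introduced the resolvent of a monotone bifunction on a Hadamard manifold. Bento, Cruz Neto, Soares and Soubeyran~\cite{BCSS} proved convergence of the resolvent iteration for pseudomonotone, undermonotone bifunctions on Hadamard manifolds of null curvature. They also obtained finite termination under a conditioning hypothesis and interpreted the iterates as behavioral traps. They left negative curvature for future work.

The convexity property that they use fails on curved manifolds; see Krist\'aly et al.~\cite{KLLN} and Li et al.~\cite{LWLY}. Existence and convergence theorems that avoid it were obtained later, for instance in~\cite{LWLY,KM,BCSS2}. Recently Despr\'es and Pischke~\cite{DP} gave rates of convergence for strongly quasiconvex bifunctions.

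A natural question is whether a different use of the same resolvent can do better than the proximal iteration, and how the answer depends on the curvature. In linear spaces, a residual $\varepsilon$ can be reached with $O(\varepsilon^{-2})$ evaluations for Lipschitz pseudomonotone variational inequalities (Dang and Lan~\cite{DL}), while the lower bounds for monotone problems have order $\varepsilon^{-1}$ (Diakonikolas~\cite{D}, Park and Ryu~\cite{PR}). The closest results in negative curvature concern convex minimization with gradient oracles. Hamilton and Moitra~\cite{HM} and Criscitiello and Boumal~\cite{CB1,CB2} showed that the growth of hyperbolic balls slows down every method. In~\cite{CB2} the optimal bounds are conjectured, and are supported by lower bounds for a restricted class of methods and for a cutting plane game. As far as we know, the joint dependence on curvature, dimension and accuracy has not been determined for EP.

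We determine it, up to a logarithmic factor, for the bifunctions considered in~\cite{BCSS}. Let the manifold have dimension $n\ge2$ and constant curvature $-\kappa^2$, and let a solution lie within distance $D$ of the initial point. Let $N$ be the number of resolvent evaluations needed to find $x$ with $F(x,y)\ge-\varepsilon d(x,y)$ for all $y$. If $K=\theta\min\{D,1/\kappa\}/\varepsilon$ exceeds an absolute constant, Theorem~\ref{main} gives
\[
c\,(1+\kappa D)\min\Big\{n,\frac{K^2}{\log^2K}\Big\}\ \le\ N\ \le\ C\min\big\{n(\kappa D+\log K),\ (1+\kappa D)K^2\big\}.
\]
Our main contribution is the lower bound, in which the cost of the curvature multiplies the cost of the accuracy. It holds for randomized methods that may evaluate the resolvent exactly, at any point and with any parameter $\lambda>\theta$. The logarithmic loss does not grow with $D$ once $\kappa D\ge1$.

The proof has two new ingredients. The first turns a shrinking family of convex sets, whose boundary moves with a log-Lipschitz speed, into a pseudomonotone and undermonotone bifunction that is geodesically convex in its second variable. The second is a self-similar family of this kind in hyperbolic space. It hides a number of signs of order $m$ per unit of distance, and its log-Lipschitz constant is only $O(\sqrt m\log 2m)$.

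The other ingredients are adapted from earlier work. Hiding a solution one coordinate at a time goes back to Nemirovski and Yudin~\cite{NY}. Our counting argument is the one for the LeadingOnes problem~\cite{DJW}, and the use of hyperbolic growth to hide a solution comes from~\cite{HM}. The upper bounds rest on Fej\'er monotonicity and on cutting planes. For cutting planes in the Klein model see~\cite{CMB}, and for cutting planes without monotonicity see~\cite{AFSZ}.

The paper is organized as follows. Section 2 collects facts on geometry and convexity. Section 3 constructs bifunctions from shrinking convex sets. Section 4 presents the algorithm, states the main theorem and proves the upper bounds. Section 5 proves the lower bounds. Section 6 interprets them in terms of behavioral traps, and Section 7 concludes.

\section{Preliminary}

\subsection{Riemannian Geometry}

Throughout, $M$ is a finite dimensional Hadamard manifold with distance $d$. For the standard facts below, see~\cite{BH}. For $x,y,z\in M$,
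\begin{equation}\label{two}
d^2(x,y)\le\langle\exp_x^{-1}z,\exp_x^{-1}y\rangle+\langle\exp_y^{-1}z,\exp_y^{-1}x\rangle .
\end{equation}
If $\langle\exp_x^{-1}z,\exp_x^{-1}y\rangle\le0$, then
\begin{equation}\label{pyth}
d^2(z,x)+d^2(x,y)\le d^2(z,y).
\end{equation}
If, in addition, the sectional curvature is at most $-\kappa^2<0$, then
\begin{equation}\label{hpyth}
\cosh(\kappa d(z,x))\cosh(\kappa d(x,y))\le\cosh(\kappa d(z,y)).
\end{equation}

We write $M^n_\kappa$ for the $n$-dimensional Hadamard manifold of constant curvature $-\kappa^2$. The symbols $|\cdot|$ and $\nabla$ denote the Euclidean norm and gradient, and $\|\cdot\|$ and $\grad$ denote the Riemannian ones. We use two models of $M^n_1$.

The \emph{Klein model} centered at $o$ is the open unit ball, with chords as geodesics. A point at distance $\ell$ from $o$ has Euclidean norm $\tanh\ell$, and tangent vectors at that point satisfy $\|v\|\le|v|\cosh^2\ell$.

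The \emph{half-space model} is $\{z\in\mathbb R^n:z_n>0\}$ with length element $|dz|/z_n$. The function $\log z_n$ is $1$-Lipschitz. The maps $z\mapsto\gamma(z-c)$ with $\gamma>0$ and $c_n=0$ are isometries. The geodesics are vertical lines and vertical semicircles centered on $\{z_n=0\}$, so they become straight in the coordinates
\begin{equation}\label{chart}
(z_1,\dots,z_{n-1},|z|^2).
\end{equation}

\subsection{Convexity}

Convexity in $M$ is always geodesic convexity. If $Q\subset M$ is nonempty, closed and convex, then $\dist(\cdot,Q)$ is convex and the projection $P_Q$ is nonexpansive. We use the following two known results.

\begin{proposition}[\cite{CLMM}; see {\cite[Proposition 3.1]{BCSS}}]\label{kkm}
Let $\mathcal B\subset M$ be nonempty, compact and convex, and let $H(y)$, $y\in\mathcal B$, be closed subsets of $\mathcal B$. If the convex hull of every finite set $\{y_1,\dots,y_k\}\subset\mathcal B$ is contained in $\bigcup_iH(y_i)$, then $\bigcap_{y\in\mathcal B}H(y)\ne\emptyset$.
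\end{proposition}

\begin{proposition}[Gr\"unbaum~\cite{G}]\label{grun}
A half-space whose boundary passes through the centroid of a convex body in $\mathbb R^n$ contains at most the fraction $1-1/e$ of its volume.
\end{proposition}

\section{Equilibrium Problem}

Let $\Omega\subset M$ be nonempty, closed and convex, and let $F:\Omega\times\Omega\to\mathbb R$. The solution set of EP is
\[
S:=\{x\in\Omega:\ F(x,y)\ge0\ \text{ for all }y\in\Omega\}.
\]
Given $\theta>0$, we call the problem \emph{$\theta$-admissible} if $S\neq\emptyset$ and the following hypotheses of~\cite{BCSS} hold for all $x,y\in\Omega$:
\begin{itemize}
\item[$\mathcal H$1)] $F(x,x)=0$;
\item[$\mathcal H$2)] $F(x,\cdot)$ is convex and lower semicontinuous;
\item[$\mathcal H$3)] $F(\cdot,y)$ is upper semicontinuous;
\item[$\mathcal H$4)] $F$ is pseudomonotone, that is, $F(x,y)\ge0$ implies $F(y,x)\le0$;
\item[$\mathcal H$5)] $F$ is $\theta$-undermonotone, that is, $F(x,y)+F(y,x)\le\theta d^2(x,y)$.
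\end{itemize}
Assumptions 3.1 and 3.2 of~\cite{BCSS} then hold as well. The first follows from pseudomonotonicity, as shown there. The second holds because $F(\cdot,x^*)\le0$ for $x^*\in S$.

\begin{definition}
A point $x\in\Omega$ is an \emph{$\varepsilon$-trap}, or $\varepsilon$-approximate equilibrium, if $F(x,y)\ge-\varepsilon d(x,y)$ for all $y\in\Omega$.
\end{definition}

For $F(x,y)=\langle V(x),y-x\rangle$ on $\mathbb R^n$, this means $|V(x)|\le\varepsilon$. On a curved manifold the bifunction $\langle V(x),\exp_x^{-1}y\rangle$ need not satisfy $\mathcal H$2, so we build our problems from convex sets instead of vector fields.

\begin{definition}\label{regular}
Let $\{Q_t\}_{0\le t\le T}$ be a decreasing family of nonempty closed convex subsets of $M$, and put $\delta_t(x):=\dist(x,Q_t)$. Given $\beta>0$, the family is \emph{$\beta$-regular} if $t\mapsto\delta_t(x)$ is continuous for every $x$ and, whenever $t<t'$ and $x,y\notin Q_t$,
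\begin{equation}\label{reg}
\delta_{t'}(x)>\delta_t(x),\qquad
\delta_{t'}(y)-\delta_t(y)\ge\big(1-\beta d(x,y)\big)\big(\delta_{t'}(x)-\delta_t(x)\big).
\end{equation}
\end{definition}

Fix such a family and put $r:=1/\beta$. For each $x\in M$ there is exactly one $t=t(x)\in[0,T]$ such that
\begin{equation}\label{level}
\big(\delta_t(x)\le r\ \text{ or }\ t=0\big)\quad\text{and}\quad\big(\delta_t(x)\ge r\ \text{ or }\ t=T\big).
\end{equation}
Existence follows from continuity, and uniqueness from the first inequality in \eqref{reg}. For $\alpha>0$ define
\begin{equation}\label{F}
F(x,y):=\alpha\big(\delta_{t(x)}(y)-\delta_{t(x)}(x)\big),\qquad x,y\in\Omega:=M.
\end{equation}

\begin{proposition}\label{sweep}
The bifunction \eqref{F} is continuous and defines an $\alpha\beta$-admissible problem with $S=Q_T$. If $\varepsilon<\alpha$, every $\varepsilon$-trap belongs to $Q_T$.
\end{proposition}

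\begin{proof}
Each $\delta_t$ is $1$-Lipschitz, so $(t,x)\mapsto\delta_t(x)$ is continuous. By \eqref{level}, the map $x\mapsto t(x)\in[0,T]$ has a closed graph and is therefore continuous. Hence $F$ is continuous, and $\mathcal H$1--$\mathcal H$3 hold.

If $t(x)=t(y)$, then $F(x,y)+F(y,x)=0$, and $\mathcal H$4 and $\mathcal H$5 hold for this pair. Suppose that $t:=t(x)<t':=t(y)$. Then $\delta_t(x)\ge r\ge\delta_{t'}(y)$, and the first inequality in \eqref{reg} gives $\delta_t(y)<r$. Thus $F(x,y)<0$, which proves $\mathcal H$4 for both orderings of the pair.

For $\mathcal H$5, put $\Delta:=\delta_{t'}-\delta_t\ge0$ and $d:=d(x,y)$. Then
\[
F(x,y)+F(y,x)=\alpha\big(\Delta(x)-\Delta(y)\big),\qquad \Delta(x)\le\delta_{t'}(y)+d-\delta_t(x)\le d.
\]
If $d\ge r$, then $\Delta(x)-\Delta(y)\le d\le\beta d^2$. If $d<r$, then $x,y\notin Q_t$, and \eqref{reg} gives $\Delta(x)-\Delta(y)\le\beta d\,\Delta(x)\le\beta d^2$.

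Finally, if $x\in Q_T$, then $F(x,\cdot)=\alpha\delta_T\ge0$. If $x\notin Q_T$, then $\delta_{t(x)}(x)>0$, and the projection $y$ of $x$ onto $Q_{t(x)}$ satisfies $F(x,y)=-\alpha d(x,y)<-\varepsilon d(x,y)$.
\end{proof}

The next lemma reduces regularity to a condition on the normal speed of the boundary.

\begin{lemma}\label{speed}
Let $\Phi_0,\dots,\Phi_T$ be smooth functions on $M$, and define $\Phi_t$ for real $t\in[0,T]$ by linear interpolation between consecutive integers. Suppose that the sets $Q_t:=\{\Phi_t\le1\}$ are nonempty, convex and decreasing. Suppose also that, for every integer $0\le k<T$ and every $t\in[k,k+1]$, the gradient of $\Phi_t$ does not vanish on $\Sigma_t:=\{\Phi_t=1\}$, and that $v_t:=(\Phi_{k+1}-\Phi_k)/\|\grad\Phi_t\|$ satisfies
\begin{equation}\label{v}
v_t(p)>0,\qquad v_t(p')\ge\big(1-\beta d(p,p')\big)v_t(p),\qquad p,p'\in\Sigma_t.
\end{equation}
Then $\{Q_t\}$ is $\beta$-regular.
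\end{lemma}

\begin{proof}
Fix $x$ and $k$, and let $t,\tau\in[k,k+1]$ with $\Phi_t(x)\ge1$. The point $p=P_{Q_t}(x)$ lies on $\Sigma_t$. Let $\gamma$ be the unit speed geodesic with $\gamma(0)=p$ in the direction $-\grad\Phi_t(p)$. Then $x=\gamma(-\delta_t(x))$, and Taylor's formula gives
\[
\Phi_\tau(\gamma(\ell))=1+\|\grad\Phi_t(p)\|\big((\tau-t)v_t(p)-\ell\big)+O\big(\ell^2+(\tau-t)^2\big).
\]
The pair $(t,p)$ stays in the compact set defined by $t\in[k,k+1]$, $\Phi_t(p)=1$ and $d(x,p)\le\delta_T(x)$. Hence there is a constant $A$ such that, for $|\tau-t|$ small, uniformly in $t$, the point $\gamma\big((\tau-t)v_t(p)+A(\tau-t)^2\big)$ belongs to $Q_\tau$. Therefore
\begin{equation}\label{touch}
\delta_\tau(x)\le\big|\delta_t(x)+(\tau-t)v_t(p)+A(\tau-t)^2\big|.
\end{equation}

The function $t\mapsto\delta_t(x)$ is nondecreasing and vanishes while $\Phi_t(x)\le1$. By \eqref{touch}, it is Lipschitz. Inequality \eqref{touch} holds on both sides of $t$, with equality at $\tau=t$. So the derivative equals $v_t(P_{Q_t}(x))$ at every noninteger point of differentiability with $x\notin Q_t$. Now apply \eqref{v} to the projections of $x$ and $y$, whose distance is at most $d(x,y)$, and integrate in time. This gives \eqref{reg}.
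\end{proof}

\section{Proximal Point for Equilibrium Problem}

The resolvent used in~\cite{CLMM,BCSS} assigns to $z\in M$ and $\lambda>0$ the points $x\in\Omega$ such that
\begin{equation}\label{res}
F(x,y)\ge\lambda\langle\exp_x^{-1}z,\exp_x^{-1}y\rangle,\qquad y\in\Omega.
\end{equation}
We first check that it is well defined in any curvature. Results of this type are known, see~\cite{LWLY,BCSS2}, and we include a proof under our hypotheses.

\begin{lemma}\label{exist}
Let the problem be $\theta$-admissible, let $\lambda>\theta$ and let $z\in M$. Then \eqref{res} has a unique solution $x=J_\lambda(z)$. This point is a $\lambda d(x,z)$-trap, and
\begin{equation}\label{obtuse}
\langle\exp_x^{-1}z,\exp_x^{-1}x^*\rangle\le0,\qquad x^*\in S.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x^*\in S$, and put
\[
\mathcal B:=\{y\in\Omega:d(y,x^*)\le d(z,x^*)+1\},\qquad
\widetilde F(x,y):=F(x,y)+\tfrac\lambda2\big(d^2(y,z)-d^2(x,z)\big).
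\]
The set $\{y:\widetilde F(x,y)<0\}$ is convex and does not contain $x$. Hence Proposition~\ref{kkm} applies to $H(y)=\{x\in\mathcal B:\widetilde F(x,y)\ge0\}$ and gives $x\in\mathcal B$ with $\widetilde F(x,\cdot)\ge0$ on $\mathcal B$.

Let $y\in\Omega$ and $y_s:=\exp_x(s\exp_x^{-1}y)$. If $y_s\in\mathcal B$ for small $s>0$, then
\[
0\le sF(x,y)+\tfrac\lambda2\big(d^2(y_s,z)-d^2(x,z)\big).
\]
Dividing by $s$ and letting $s\to0$, we obtain the inequality in \eqref{res} for this $y$. For $y=x^*$ we have $F(x,x^*)\le0$, so \eqref{pyth} gives $d(x,x^*)\le d(z,x^*)$. Consequently, for every $y\in\Omega$ we have $y_s\in\mathcal B$ for small $s$, and \eqref{res} follows.

Two solutions $x,x'$ satisfy $\lambda d^2(x,x')\le F(x,x')+F(x',x)\le\theta d^2(x,x')$ by \eqref{two}, so they coincide. The remaining claims follow from \eqref{res}, the Cauchy--Schwarz inequality and $\mathcal H$4.
\end{proof}

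We can now run the algorithm of~\cite{BCSS}, with a constant parameter, on any Hadamard manifold.

\begin{algorithm}\label{alg}
Choose $\lambda>\theta$ and $x^0\in M$. Set $x^{k+1}:=J_\lambda(x^k)$ for $k=0,1,\dots$.
\end{algorithm}

We compare it with all methods of the following kind. Fix $o\in M^n_\kappa$ and $D,\theta,\varepsilon>0$, and consider the $\theta$-admissible problems on $M_\kappa^n$ with $\dist(o,S)\le D$. A \emph{method} knows these parameters and $\Omega$. In each \emph{call} it chooses $z\in M^n_\kappa$ and $\lambda>\theta$, as arbitrary functions of the earlier answers and possibly of a random seed. It receives the point $x=J_\lambda(z)$, the whole function $F(x,\cdot)$ and, if $z\in\Omega$, the whole function $F(z,\cdot)$. At the end it outputs any point.

Let $N_{\rm det}$ be the least $N$ such that some deterministic method outputs an $\varepsilon$-trap of each of these problems after at most $N$ calls. Define $N_{\rm ran}$ in the same way for randomized methods that succeed with probability at least $1/2$ on each problem. Put
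\[
R:=\min\{D,1/\kappa\},\qquad K:=\theta R/\varepsilon,
\]
where $R=D$ if $\kappa=0$. The following is our main result.

\begin{theorem}\label{main}
There are absolute constants $c,C,K_0>0$ such that, if $n\ge2$, $\kappa\ge0$ and $K\ge K_0$, then
\[
c\,(1+\kappa D)\min\Big\{n,\frac{K^2}{\log^2K}\Big\}\le N_{\rm ran}\le N_{\rm det}\le C\min\big\{n(\kappa D+\log K),\,(1+\kappa D)K^2\big\}.
\]
If moreover $n\le K$, then $N_{\rm ran}\ge c\,n(\kappa D+\log K)$.
\end{theorem}

\subsection{Upper Bounds}

Both upper bounds use only the points $J_\lambda(z)$. The first needs no lower bound on the curvature.

\begin{proposition}\label{up1}
Suppose that the sectional curvature of $M$ is at most $-\kappa^2$, that the problem is $\theta$-admissible and that $\dist(x^0,S)\le D$. Let
\[
N:=\Big\lceil\frac{\log\cosh(\kappa D)}{\log\cosh(\kappa\varepsilon/\lambda)}\Big\rceil\quad\text{if }\kappa>0,\qquad N:=\Big\lceil\frac{\lambda^2D^2}{\varepsilon^2}\Big\rceil\quad\text{if }\kappa=0.
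\]
Then one of the first $N$ steps of Algorithm~\ref{alg} has length at most $\varepsilon/\lambda$, and so ends at an $\varepsilon$-trap. If $\lambda=2\theta$ and $K\ge1$, then $N\le16(1+\kappa D)K^2+1$.
\end{proposition}

\begin{proof}
Let $\kappa>0$ and $x^*\in S$. By \eqref{obtuse} and \eqref{hpyth},
\[
\cosh(\kappa d(x^k,x^{k+1}))\cosh(\kappa d(x^{k+1},x^*))\le\cosh(\kappa d(x^k,x^*)).
\]
Hence $\sum_k\log\cosh(\kappa d(x^k,x^{k+1}))\le\log\cosh(\kappa D)$, which proves the first claim. The last claim follows from $\log\cosh(\kappa D)\le\kappa^2DR$, from $\log\cosh u\ge u^2/4$ on $[0,1]$, and from $D/R\le1+\kappa D$. For $\kappa=0$, use \eqref{pyth} instead of \eqref{hpyth}.
\end{proof}

\begin{proposition}\label{up2}
If $K\ge1$, then $N_{\rm det}\le3n(2\kappa D+1+\log4K)+1$.
\end{proposition}

\begin{proof}
A change of the unit of length preserves $K$ and $\kappa D$, so we may assume that $\kappa\in\{0,1\}$. Use Cartesian coordinates if $\kappa=0$ and the Klein model centered at $o$ if $\kappa=1$. Put $s:=\varepsilon/(2\theta)=R/(2K)$. Since $S$ is closed, there is $x^*\in S$ with $d(o,x^*)\le D$.

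We maintain a convex body that contains the Riemannian ball $B(x^*,s)$, starting with the closed ball $B(o,D+s)$. Let $z$ be the Euclidean centroid of the current body and let $x=J_{2\theta}(z)$. If $d(x,z)\le s$, output $x$, which is an $\varepsilon$-trap. Otherwise intersect the body with the half-space
\[
\{y:\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\ge0\}.
\]
This half-space contains $B(x^*,s)$. Indeed, the projection onto the geodesic line through $z$ and $x$ is nonexpansive, and its fibers are the hyperplanes orthogonal to that line. By \eqref{obtuse}, the projection of $x^*$ is $x$ or lies beyond $x$, and $d(x,z)>s$.

If $\kappa=1$, the initial body has Euclidean radius $\tanh(D+s)\le2R$, and $B(x^*,s)$ contains a Euclidean ball of radius $s/\cosh^2(D+s)$. The ratio of these radii is at most $4Ke^{2\kappa D+1}$. The same bound is clear if $\kappa=0$. By Proposition~\ref{grun}, the number $N$ of cuts satisfies $(1-1/e)^N\ge(4Ke^{2\kappa D+1})^{-n}$, and the result follows.
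\end{proof}

\section{Lower Bounds}

We construct a regular family in stages. Each stage starts from a smoothed intersection of a vertical prism over an $m$-dimensional cube with a Euclidean ball. It makes $m$ cuts, each of which selects one side of the cube. It then shrinks to a smaller set of the initial form.

\subsection{One Stage}

Fix an integer $1\le m\le n-1$, and put
\[
L:=\log(100m),\qquad\eta:=e^{-L}=\frac1{100m}.
\]
Write $z=(a,w)\in\mathbb R^m\times\mathbb R^{n-m}$. For $\rho>0$ define
\[
g_\rho(z):=\frac{|z|^2-\rho^2}{2\rho},\qquad
G_\rho(z):=\sum_{i=1}^m\big(e^{L(a_i-5)}+e^{L(-a_i-5)}\big)+e^{Lg_\rho(z)}.
\]
Take $\sigma\in\{-1,1\}^m$, which we identify with $(\sigma,0)\in\mathbb R^n$, and two radii such that
\begin{equation}\label{radii}
100\sqrt m\le\rho\le\rho'\le5(\rho-5\sqrt m).
\end{equation}
The \emph{stage} with data $(\rho,\rho',\sigma)$ consists of the functions
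\begin{equation}\label{stage}
\Phi_k(z):=G_\rho(z)+\sum_{i=1}^ke^{L(1-\sigma_ia_i)}\quad(0\le k\le m),\qquad
\Phi_{m+1}(z):=G_{\rho'}\big(5(z-3\sigma)\big).
\end{equation}
Define $\Phi_t$, $Q_t$ and $\Sigma_t$ for $t\in[0,m+1]$ as in Lemma~\ref{speed}.

\begin{lemma}\label{one}
Let $M$ be either the half-space model, or $\mathbb R^n$ with length element $|dz|/H$ for a constant $0<H\le\rho$. There is an absolute constant $c_0\ge3$ such that:
\begin{itemize}
\item[(i)] the sets $Q_t$ are convex and decreasing, and $|p-p'|\le\rho\,d(p,p')$ for $p,p'\in Q_0$;
\item[(ii)] the gradient of $\Phi_t$ does not vanish on $\Sigma_t$, and \eqref{v} holds with $\beta=c_0L\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $q:=\rho'/5$, so that $\rho/5\le q\le\rho-5\sqrt m$. For each $t$ we can write
\[
\Phi_t(z)=\varphi_0(z)+\sum_{i=1}^m\varphi_i(a_i).
\]
Here each $\varphi_i$ is a combination, with coefficients in $[0,1]$, of functions $e^{Lf}$. For $i\ge1$, with $b=\sigma_ia_i$, the exponents $f$ are
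\begin{equation}\label{faces}
b-5,\qquad-b-5,\qquad1-b,\qquad5(b-4),\qquad5(2-b).
\end{equation}
For $i=0$ they are
\begin{equation}\label{domes}
g_\rho(z),\qquad5g_q(z-3\sigma).
\end{equation}
The last two exponents in \eqref{faces} and the last one in \eqref{domes} come from $\Phi_{m+1}$.

\medskip\noindent\emph{Step 1: proof of (i).}
All exponents are convex in $z$ and affine in the coordinates \eqref{chart}. So $Q_t$ is convex in both geometries. For $t\le m$ the sets decrease because $\Phi_t$ increases with $t$. For the last interval we claim that
\begin{equation}\label{dom}
\Phi_m\le\tfrac12\max\{1,\Phi_{m+1}\}.
\end{equation}
With $u=|b-3|-1$, the first three exponents in \eqref{faces} are at most $u-1$, and one of the last two equals $5u$. Next, let $\gamma:=\rho-q\ge5\sqrt m$. The Cauchy--Schwarz inequality gives $|z|^2/\rho\le|z-3\sigma|^2/q+9m/\gamma$. Hence
\[
g_\rho(z)\le g_q(z-3\sigma)+\frac{9m-\gamma^2}{2\gamma}\le g_q(z-3\sigma)-1.
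\]
Since $e^{L(u-1)}\le\eta(1+e^{5Lu})$ for every real $u$, summation gives $\Phi_m\le3\eta(m+1+\Phi_{m+1})$. This implies \eqref{dom}.

By \eqref{dom}, a point with $\Phi_{m+1}\le1$ belongs to $Q_t$ for all $t\in[m,m+1]$. At every other point, $\Phi_t$ increases on this interval. So the sets decrease. We also obtain
\begin{equation}\label{gap}
\Phi_m\le\tfrac12\Phi_{m+1}\quad\text{on }\Sigma_t,\qquad t\in[m,m+1],
\end{equation}
because $\Phi_{m+1}<1$ would imply $\Phi_t<1$.

All the sets $Q_t$ lie in the Euclidean convex set
\[
Z:=\{z:\ |z|\le\rho,\ |a_i|\le5\text{ for }1\le i\le m\}.
\]
The geodesic between two points of $Q_0$ stays in $Q_0$, where the length element is at least $|dz|/\rho$. This completes the proof of (i).

\medskip\noindent\emph{Step 2: a lower bound for the gradient.}
Put $W:=(\sum_{i=0}^m\varphi_i^2)^{1/2}$. We claim that
\begin{equation}\label{grad}
LW\le38\,|\nabla\Phi_t|\quad\text{on }\Sigma_t.
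\end{equation}
The slopes in \eqref{faces} have absolute value $1$ or $5$. If $b\le3$, the increasing exponents are at most $-2$. If $b\ge3$, the decreasing exponents are at most $-2$. Therefore
\begin{equation}\label{coord}
|\varphi_i'|\ge L(\varphi_i-18\eta^2)\ge L(\varphi_i-\eta),\qquad1\le i\le m.
\end{equation}

Write $\varphi_0=E_1+E_2$ according to \eqref{domes}, so that
\[
\nabla\varphi_0=L\Big(\frac{E_1}\rho\,z+\frac{5E_2}q\,(z-3\sigma)\Big),\qquad\frac1\rho\le\frac5q\le\frac{25}\rho .
\]
On $Z$, both $|a|$ and $|a-3\sigma|$ are at most $8\sqrt m$. Thus $|\nabla_a\varphi_0|\le2L\varphi_0$.

If $\varphi_0>2\eta$, one of the exponents in \eqref{domes} exceeds $-1$. Since $q\ge\rho/5\ge20\sqrt m$, this gives
\[
|w|^2\ge q^2-2q-64m\ge0.74\,q^2\ge(\rho/6)^2.
\]
Only $\varphi_0$ depends on $w$, so in this case $|\nabla\Phi_t|\ge|\nabla_w\varphi_0|\ge L\varphi_0/6$. In all cases, therefore,
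\[
L\varphi_0\le6|\nabla\Phi_t|+2L\eta.
\]
The vector $(\varphi_i')_{i\ge1}$ equals $\nabla_a\Phi_t-\nabla_a\varphi_0$. Using \eqref{coord}, we get
\[
LW\le L\varphi_0+\big(|\nabla\Phi_t|+2L\varphi_0\big)+L\eta\sqrt m\le19|\nabla\Phi_t|+L\eta(6+\sqrt m).
\]
On $\Sigma_t$ we have $\sum_i\varphi_i=1$, so $W\ge(m+1)^{-1/2}\ge2\eta(6+\sqrt m)$. This proves \eqref{grad}. In particular, the gradient does not vanish on $\Sigma_t$.

\medskip\noindent\emph{Step 3: the speed.}
Below, $c_1,c_2,c_3$ are absolute constants. Let $t\in[k,k+1]$ and $p,p'\in\Sigma_t$, and put $\xi:=L|p-p'|$. Suppose first that $\xi\le1/30$.

On $Z$, every exponent has a gradient of norm at most $30$ and a Hessian of norm at most $1$. So, along the Euclidean segment from $p$ to $p'$, every term $e^{Lf}$ changes by a factor between $e^{-30\xi}$ and $e^{30\xi}\le e$. The Hessian of $\sum_{i\ge1}\varphi_i$ is diagonal. Hence the Hessian of $\Phi_t$ has operator norm at most $c_1L^2W(p)$ on this segment. By \eqref{grad},
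\begin{equation}\label{den}
|\nabla\Phi_t(p')|\le(1+c_2\xi)\,|\nabla\Phi_t(p)|.
\end{equation}

Let $A:=\Phi_{k+1}-\Phi_k$. If $k<m$, then $A$ is a single exponential, so $A>0$ and $A(p')\ge(1-\xi)A(p)$. If $k=m$, then \eqref{gap} gives $0<\Phi_m\le A$ and $\Phi_{m+1}\le2A$ on $\Sigma_t$. Thus
\[
A(p')\ge(1-30\xi)\Phi_{m+1}(p)-(1+60\xi)\Phi_m(p)\ge(1-120\xi)A(p).
\]
Together with \eqref{den}, this shows that the positive function $U:=A/|\nabla\Phi_t|$ on $\Sigma_t$ satisfies
\[
U(p')\ge(1-c_3\xi)\,U(p).
\]
We may take $c_3\ge30$, and then this inequality holds trivially for $\xi>1/30$ as well.

By (i), $\xi\le L\rho\,d(p,p')$. In the flat case $v_t=U/H$. In the half-space model $v_t(p)=U(p)/p_n$, and $p_n/p'_n\ge e^{-d(p,p')}\ge1-d(p,p')$. In both cases \eqref{v} holds with $\beta=c_3L\rho+1\le(c_3+1)L\rho$.
\end{proof}

\subsection{Hiding the Solution}

Let $J\ge1$, and let $\rho_0,\dots,\rho_J$ be radii whose consecutive pairs satisfy \eqref{radii}. Given $\sigma^0,\dots,\sigma^{J-1}\in\{-1,1\}^m$, define coordinates
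\[
z^0:=z,\qquad z^{j+1}:=5(z^j-3\sigma^j).
\]
During the time interval $[j(m+1),(j+1)(m+1)]$, run the stage with data $(\rho_j,\rho_{j+1},\sigma^j)$ in the coordinates $z^j$. By \eqref{stage}, the last function of each stage is the first function of the next. We obtain a family $\{Q_t\}_{0\le t\le T}$ with $T=J(m+1)$.

We take $M$ to be either the half-space model, or $\mathbb R^n$ with length element $|dz|/H$, where $5^jH\le\rho_j$ for all $j$. In the coordinates $z^j$ the length element is $|dz^j|/z^j_n$ or $|dz^j|/(5^jH)$, respectively. So Lemma~\ref{one} applies to every stage.

Let $e_n$ be the last coordinate vector. For $0<h\le\rho_J/2$ we have $G_{\rho_J}(he_n)\le2m\eta^5+\eta\le1$. In the original coordinates this says that
\begin{equation}\label{target}
\bar z+he_n\in Q_T\quad\text{for }0<h\le\tfrac125^{-J}\rho_J,\qquad\text{where }\ \bar z:=3\sum_{j<J}5^{-j}\sigma^j,\quad|\bar z|\le4\sqrt m.
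\end{equation}
In particular, all the sets $Q_t$ are nonempty.

\begin{proposition}\label{hide}
Suppose that
\begin{equation}\label{budget}
c_0L\rho_J\le\frac{\theta}{2\varepsilon}.
\end{equation}
For each choice of the $mJ$ signs, define $F$ by \eqref{F}, with $\alpha=2\varepsilon$ and $\beta=\theta/(2\varepsilon)$. These problems are $\theta$-admissible. If the signs are independent and uniform, any method making at most $N$ calls outputs an $\varepsilon$-trap with probability at most $2(N+1)/(mJ)$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{one} and~\ref{speed}, the family is $\beta$-regular. By Proposition~\ref{sweep}, the problem is $\theta$-admissible and its set of $\varepsilon$-traps is $Q_T$.

List the signs in the order in which they are used, as a word $\omega$ of length $B:=mJ$. Let $t_k$ be the time at which the $k$-th cut is completed. The sets $Q_t$ with $t\le t_k$ depend only on $\omega_1,\dots,\omega_k$, so we may write $Q[\omega_1\dots\omega_k]:=Q_{t_k}$. Recall that $r=1/\beta$.

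Consider two words of length $k$ that differ only in the last sign, and suppose that this is the $i$-th sign of stage $j$. Their sets both lie in the initial set of that stage. In the coordinates $z^j$, one lies in $\{a_i\ge1\}$ and the other in $\{a_i\le-1\}$. By Lemma~\ref{one}(i) and \eqref{budget}, their distance is at least $2/\rho_j>4r$.

Say that a word is \emph{near} $z\in M$ if its set is within distance $2r$ of $z$. Every nonempty prefix of such a word is also near $z$. Moreover, at most one of the two extensions of any word by one sign is near $z$. Hence all the words near $z$ are prefixes of a single word $\pi(z)\in\{-1,1\}^B$. We fix $\pi(z)$ by padding with $1$'s. It does not depend on $\omega$.

We claim that if $\omega$ and $\pi(z)$ first differ at position $k$, then the answer to a call $(z,\lambda)$ is determined by $\omega_1,\dots,\omega_k$. Indeed, $\delta_{t_k}(z)>2r$. So every $x$ with $d(x,z)\le r$ has $\delta_{t_k}(x)>r$. For such $x$ we have $t(x)<t_k$, and both $t(x)$ and $F(x,\cdot)$ are determined by these $k$ signs. Furthermore, for $x=J_\lambda(z)$, the choice $y=z$ in \eqref{res} gives
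\[
\lambda d^2(x,z)\le F(x,z)\le\alpha\,d(x,z),
\]
so $d(x,z)\le\alpha/\lambda<r$. Condition \eqref{res} involves only the function $F(x,\cdot)$ and has a unique solution. The claim follows.

Fix the random seed. After each call at a point $z$, reveal $\omega$ up to and including its first disagreement with $\pi(z)$, or all of $\omega$ if there is none. By the claim, the revealed signs determine all the answers so far, and hence the next call. The unrevealed signs remain independent and uniform. A call can reveal more than $i$ new signs only if the first $i$ unrevealed signs agree with $\pi(z)$. So the expected number of new signs per call is at most $\sum_{i\ge0}2^{-i}=2$.

Treat the output $x$ as one more call. If $x$ is an $\varepsilon$-trap, then $x\in Q_T\subset Q[\omega]$. In that case $\pi(x)=\omega$, and all $B$ signs are revealed. By Markov's inequality, this has probability at most $2(N+1)/B$. Averaging over the seed completes the proof.
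\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bounds follow from Propositions~\ref{up1} and~\ref{up2}. For the lower bounds, change the unit of length so that either $\kappa=1$, or $\kappa=0$ and $D=1$. In both cases $R=\min\{D,1\}$. Put
\[
\mu(m):=400\,c_0\sqrt m\,\log(100m).
\]
We claim that, for every integer $1\le m\le n-1$ with $5\mu(m)\le K$,
\begin{equation}\label{key}
N_{\rm ran}+1\ \ge\ \frac m4\max\Big\{\Big\lfloor\frac{\kappa D}2\Big\rfloor,\ \Big\lfloor\log_5\frac K{\mu(m)}\Big\rfloor\Big\}.
\end{equation}
By Proposition~\ref{hide}, we have $N_{\rm ran}+1\ge mJ/4$ whenever \eqref{budget} holds and $\dist(o,Q_T)\le D$ for all choices of the signs. We use two choices of radii. Since $M^n_\kappa$ is homogeneous, we may prescribe the coordinates of $o$.

\medskip\noindent\emph{First choice.} Suppose that $\kappa=1$ and $D\ge2$, since otherwise the first term in the maximum is zero. Then $K=\theta/\varepsilon$. Take
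\[
J:=\lfloor D/2\rfloor,\qquad\rho_j:=\rho:=100\sqrt m,\qquad o:=\tfrac12\rho\,e_n.
\]
Condition \eqref{radii} holds, and \eqref{budget} follows from $\mu(m)\le K$. Move from $o$ horizontally to $\bar z+o$, and then vertically down to the height $5^{-J}\rho/2$. By \eqref{target},
\[
\dist(o,Q_T)\le\frac{8\sqrt m}{\rho}+J\log5\le2J\le D.
\]
Note that \eqref{budget} does not depend on $J$ here, because all the changes of coordinates are isometries.

\medskip\noindent\emph{Second choice.} Let $H:=100\sqrt m/R$, and take
\[
J:=\lfloor\log_5(K/\mu(m))\rfloor\ge1,\qquad\rho_j:=5^jH+7\sqrt m,\qquad o:=\tfrac12He_n.
\]
If $\kappa=0$, use the length element $|dz|/H$. Condition \eqref{radii} holds because $5(\rho_j-5\sqrt m)=5^{j+1}H+10\sqrt m$. Condition \eqref{budget} holds because
\[
c_0L\rho_J\le2c_0L\,5^JH=\frac{5^J\mu(m)}{2R}\le\frac K{2R}=\frac\theta{2\varepsilon}.
\]
By \eqref{target}, $\bar z+o\in Q_T$. Hence $\dist(o,Q_T)\le8\sqrt m/H\le R\le D$ in both geometries. This proves \eqref{key}.

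\medskip
If $K_0$ is large, \eqref{key} with $m=1$ gives $N_{\rm ran}\ge1$. So the left side of \eqref{key} is at most $2N_{\rm ran}$. The maximum in \eqref{key} is at least $1$, and is therefore at least an absolute multiple of $1+\kappa D+\log(K/\mu(m))$.

Now take $m:=\min\{n-1,\lfloor c'K^2/\log^2K\rfloor\}$. For a small absolute constant $c'>0$ and for $K_0$ large, we have $m\ge1$ and $5\mu(m)\le K$. This gives the first lower bound. If $n\le K$, take $m:=n-1$. For $K_0$ large we then have $\mu(m)\le K^{3/4}\le K/5$, which gives the second.
\end{proof}

\begin{remark}
Let $\kappa D\ge1$ and $K=\theta/(\kappa\varepsilon)\ge K_0$. If $n\ge K^2$, Theorem~\ref{main} gives
\[
\frac{c\,\theta^2D}{\kappa\varepsilon^2\log^2K}\le N_{\rm ran}\le N_{\rm det}\le\frac{2C\,\theta^2D}{\kappa\varepsilon^2},
\]
and Algorithm~\ref{alg} with $\lambda=2\theta$ attains the upper bound. Up to logarithmic factors, this is smaller by the factor $\kappa D$ than the order $\theta^2D^2/\varepsilon^2$ for flat spaces of large dimension. If $n\le K$, the order is $n(\kappa D+\log K)$, so the same curvature increases the cost.
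\end{remark}

\section{The Cost of Reaching a Behavioral Trap}

In the variational rationality interpretation of~\cite[Section 5]{BCSS}, the number $-F(x,y)$ is the advantage of changing from $x$ to $y$. Take $d(x,y)$ as the resistance to change. Then an $\varepsilon$-trap is exactly a weak stationary trap with worthwhile to change ratio $\varepsilon$. A call models an agent who tries a position and learns the advantage of every possible change from it.

In the problems of Section 5, an agent outside $S$ always sees a change whose advantage is $2\varepsilon$ times its length. Nevertheless, these changes disclose the location of $S$ only a few signs at a time. When $K\ge K_0$ and $n\ge K^2$, no use of memory, distant trials or chance improves the worst case of the proximal dynamic by more than a factor $O(\log^2K)$.

Sharpness near the solution set does not remove this obstruction. By \eqref{level} and \eqref{F}, our problems satisfy
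\[
-F(x,P_S(x))=2\varepsilon\,\delta_{t(x)}(x)\ge2\varepsilon\min\{\dist(x,S),\,2\varepsilon/\theta\},\qquad x\in M.
\]
So the conditioning inequality with exponent $1$, used in~\cite{BCSS} to obtain finite termination, holds on every bounded set, with a constant that depends on the set.

\section{Conclusions}

We have determined the number of resolvent evaluations needed for pseudomonotone, undermonotone equilibrium problems in constant nonpositive curvature, for $n\ge2$ and $K\ge K_0$. The bounds agree up to absolute constants when $n\le K$, and up to a factor $O(\log^2K)$ in general. The estimate for the proximal algorithm holds on every Hadamard manifold of curvature at most $-\kappa^2$. For $K\ge K_0$, no method improves it by more than this factor uniformly over these manifolds. We do not know whether the logarithmic gap can be closed. Our lower bound also makes no claim about a given manifold of variable curvature, since the construction uses totally geodesic hypersurfaces.

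\end{document}
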